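\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=.9in]{geometry}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\def\qed{\hfill\rule{.08in}{.08in}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ux}{\underline{x}}
\newcommand{\oy}{\overline{y}}

\title{On Competitive Exclusion in the Stochastic Bi-Virus Model\\ over Undirected Networks with Weak Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mean-field bi-virus models predict that the virus with the larger ratio of infection rate to healing rate takes all. We prove a quantitative form of this prediction for the underlying $3^n$-state Markov chain on connected undirected networks. We assume that on every edge the ratio of the stronger virus is at most $\eps$ and leads by a fixed factor, that the healing rates lie in a fixed range, and that the stronger virus initially holds each agent independently with probability bounded below. The expected prevalence of the weaker virus at time $t$ is then at most $C(e^{-ct}+(\eps\ln(2+t))^c)$. When $t$ is large and $\eps\ln t$ is small, the infection probabilities of the stronger virus are close, on average, to its mean-field equilibrium. The constants do not depend on the size, the degrees, or the reproduction number of the network. We also obtain a sharp $\ell^3$ sensitivity bound for the single-virus equilibrium on undirected networks. Finally, if the stronger virus has the larger healing rate, we construct strongly connected directed graphs with weak edges on which it dies out with high probability and the weaker virus takes almost all agents.
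\end{abstract}

\section{Introduction}

Susceptible-infected-susceptible (SIS) epidemics on networks are usually analyzed through differential equations \cite{yorke,omic}. When the nodes are individuals, these equations are a mean-field approximation of a Markov chain with exponentially many states. For two competing viruses, opinions, or products, the basic question is which one prevails, and one would like the answer to hold for the chain itself.

For the differential equations, the answer is known when one virus is stronger on every edge. In \cite{prakash}, two homogeneous viruses on one undirected graph are considered, and a local analysis selects the virus with the larger ratio of infection rate to healing rate. In \cite[Theorems 5 and 6]{liu}, this ``winner takes all'' rule is extended to directed graphs. Heterogeneous rates are treated in \cite{janson}, and convergence results based on monotone systems theory are given in \cite{doshi,ye}.

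Much less is known for the chain. In \cite{liutac}, it is compared with the mean-field model by simulation. In \cite{neuhauser}, it is studied on $\mathbb Z^d$ as the multitype contact process. There the stronger type is shown to win when the healing rates are equal, and the rule based on ratios is conjectured. A comparison result for unequal healing rates is obtained in \cite{stover}. The approximation theorems in \cite{sridhar,horvath,rath} cover general networks with weak edges, but they concern bounded time intervals and require control of the degrees. Even with bounded degrees, they yield exclusion uniformly in the network only if the mean-field convergence time is bounded uniformly in the network.

In this paper, we establish the rule for the chain on all connected undirected networks with weak edges. We assume a fixed multiplicative lead, healing rates in a fixed range, and independent seeding of the stronger virus at positive density. Edges are {\em weak} if each transmits at a rate at most $\eps$ times the healing rate, with $\eps$ small. This does not make the epidemic weak: degrees are unrestricted, so the reproduction number can take any value. No relation between $\eps$ and the number of agents is required.

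The main contribution is Theorem \ref{main} in Section \ref{exclusion}. Under the assumptions just listed, which are made precise in Section \ref{model}, the weaker virus becomes rare in a time that does not depend on the network, and it stays rare for as long as $\eps\ln t$ is small. A second contribution, in Section \ref{sense}, concerns the sensitivity of the single-virus equilibrium, whose sign is found in \cite{liu}. We bound its size sharply on undirected networks. Section \ref{directed} shows that the extension to directed graphs in \cite{liu} does not carry over to the chain when the stronger virus heals faster.

\subsection{Notation}

Let $[n]=\{1,\dots,n\}$. The vectors of zeros and ones are $\0$ and $\1$, and $\1_E$ is the indicator vector of $E\subset[n]$. Products, quotients, powers, positive parts $a_+$, and other functions of vectors are taken entrywise, as are inequalities. We write $a\gg\0$ if all entries of $a$ are positive. The spectral radius of a matrix $K$ is $\rho(K)$. Superscripts $1$ and $2$ on $\beta,\delta,B,D,p$ label the viruses; numerical superscripts on other letters are powers.

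A nonnegative matrix $K$ is {\em reversible} with respect to $\pi\gg\0$ if $\pi_iK_{ij}=\pi_jK_{ji}$ for all $i,j$. It is then self-adjoint for $\ip ab=\sum_i\pi_ia_ib_i$. For a probability vector $w$, specified below, we set $\|a\|_q=(\sum_iw_i|a_i|^q)^{1/q}$. These norms increase with $q$.

\subsection{Preliminaries}

We use two known facts about differential equations and the discrete form of Picone's inequality.

\begin{lemma}\label{equil}
{\rm (\cite{yorke}; Propositions 1, 3 and 4 in \cite{liu})}
Let $K$ be nonnegative and irreducible. The equation $Kx=x/(\1-x)$ has a nonzero solution in $[0,1)^n$ if and only if $\rho(K)>1$. That solution is unique and satisfies $x\gg\0$.
\end{lemma}
We denote this solution by $x^*(K)$, and set $x^*(K)=\0$ when $\rho(K)\le1$.

\begin{lemma}\label{kamke}
{\rm (Kamke comparison; see \cite{walter})}
Let $F:\R^m\to\R^m$ be locally Lipschitz, with $F_i$ nondecreasing in the $j$th variable for all $j\ne i$. If $a,b$ are continuously differentiable, $\dot a\le F(a)$, $\dot b\ge F(b)$, and $a(t_0)\le b(t_0)$, then $a(t)\le b(t)$ for $t\ge t_0$.
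\end{lemma}

\begin{lemma}\label{picone}
If $K$ is reversible with respect to $\pi$ and $z\gg\0$, then $\ip a{Ka}\le\ip{a^2}{Kz/z}$ for all $a\in\R^n$.
\end{lemma}

{\em Proof:} Multiply $2a_ia_j\le a_i^2z_j/z_i+a_j^2z_i/z_j$ by $\pi_iK_{ij}$ and sum over $i,j$. \qed

\section{The Stochastic Bi-Virus Model}\label{model}

Agent $i\in[n]$ has a state $\xi_i(t)\in\{0,1,2\}$, where $0$ means healthy. For $k=1,2$, its transitions are
\begin{equation}\label{chain}
k\to0\ \text{ at rate }\delta_i^k,\qquad 0\to k\ \text{ at rate }\sum_{j=1}^n\beta^k_{ij}1\{\xi_j(t)=k\}.
\end{equation}
This is the $3^n$-state chain of \cite{liutac}. Let $p_i^k(t)=\Prob(\xi_i(t)=k)$, $B^k=[\beta^k_{ij}]$, and $D^k={\rm diag}(\delta^k)$. The mean-field model of \cite{liu} is
\begin{equation}\label{mf}
\dot x=-D^1x+(\1-x-y)B^1x,\qquad \dot y=-D^2y+(\1-x-y)B^2y .
\end{equation}
Fix constants $\kappa,\eta\in(0,1)$ and $\Delta\ge1$, and let $\eps>0$.

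\begin{assumption}\label{rev}
The matrix $B^1$ is nonnegative, irreducible, and reversible with respect to a probability vector $w\gg\0$.
\end{assumption}

\begin{assumption}\label{rates}
For all $i,j\in[n]$ and $k=1,2$,
$$1\le\delta_i^k\le\Delta,\qquad \frac{\beta^1_{ij}}{\delta^1_i}\le\eps,\qquad 0\le\frac{\beta^2_{ij}}{\delta^2_i}\le\kappa\,\frac{\beta^1_{ij}}{\delta^1_i}.$$
\end{assumption}

\begin{assumption}\label{init}
The initial states $\xi_i(0)$ are independent, and $p_i^1(0)\ge\eta$ for all $i$.
\end{assumption}

On a connected undirected network, $B^1$ is symmetric and Assumption \ref{rev} holds with $w_i=1/n$. Then $\|p^k(t)\|_1$ is the expected fraction of agents carrying virus $k$. The lower bound on the healing rates fixes the unit of time. Two homogeneous viruses on one graph with $\beta^1/\delta^1>\beta^2/\delta^2$ satisfy Assumption \ref{rates} with $\eps=\beta^1/\delta^1$. Assumption \ref{init} allows virus 2 to start with almost all of the agents.

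We write
$$K=(D^1)^{-1}B^1,\qquad d=K\1,\qquad \pi=w\delta^1,\qquad x^*=x^*(K),\qquad \mu(E)=\sum_{i\in E}\pi_i(1+d_i).$$
The matrix $K$ is reversible with respect to $\pi$, and $w\le\pi\le\Delta w$. We call $\mu(E)$ the {\em mass} of $E$. Since Assumption \ref{rates} is preserved when $\kappa$ increases, we take $\kappa\ge1/2$ in Section \ref{exclusion}.

We realize the chain by the usual graphical construction. Each agent $i$ carries three independent Poisson processes of {\em marks}, and each mark has a time and a label.
\begin{itemize}
\item Healing marks have intensity $1$ on $[0,\infty)\times[0,\Delta]$. Such a mark turns state $k$ into $0$ if its label is at most $\delta_i^k$.
\item For $k=1,2$, infection marks of type $k$ have intensity $\delta_i^k$ on $[0,\infty)\times[0,3(1+d_i)]$. Such a mark turns $0$ into $k$ if its label is at most the {\em pressure} of virus $k$ on $i$ just before the mark.
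\end{itemize}
The marks of different agents are independent, and they are independent of the initial states. We obtain \eqref{chain} by taking the pressures of viruses 1 and 2 to be
$$U_i(t)=\sum_jK_{ij}1\{\xi_j(t)=1\},\qquad V_i(t)=\sum_j\frac{\beta^2_{ij}}{\delta^2_i}1\{\xi_j(t)=2\}\le\kappa\sum_jK_{ij}1\{\xi_j(t)=2\}.$$
The same marks can drive a copy of agent $i$ under other pressures. We order the states by $2\prec0\prec1$.

\begin{lemma}\label{order}
Let $\zeta_i$ be driven by the marks of agent $i$ under continuous pressures $u_i,v_i$. If $\xi_i(0)\succeq\zeta_i(0)$, and $U_i\ge u_i$ and $V_i\le v_i$ on $[0,t)$, then $\xi_i(t)\succeq\zeta_i(t)$.
\end{lemma}

{\em Proof:} A healing mark applies the same order-preserving map to both copies. The map that changes $0$ to $1$ preserves the order and never lowers a state, and it is applied to $\xi_i$ whenever it is applied to $\zeta_i$. The map that changes $0$ to $2$ preserves the order and never raises a state, and it is applied to $\zeta_i$ whenever it is applied to $\xi_i$. \qed

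\section{Exclusion and Its Duration}\label{exclusion}

Our main result is as follows.

\begin{theorem}\label{main}
Let Assumptions \ref{rev}--\ref{init} hold. There are constants $C,c>0$, depending only on $\kappa$, $\Delta$, and $\eta$, such that for all $t\ge0$,
\begin{align}
\|p^2(t)\|_1&\le C\left(e^{-ct}+\big(\eps\ln(2+t)\big)^c\right),\label{loser}\\
\|p^1(t)-x^*\|_1&\le C\left(\frac{\ln(2+t)}{1+t}+\big(\eps\ln(2+t)\big)^c\right).\label{winner}
\end{align}
\end{theorem}
In this section, $C$ and $c$ denote positive constants that depend only on $\kappa,\Delta,\eta$ and may change from line to line.

Since $n$ may be arbitrarily large compared with $1/\eps$, large local fluctuations can be present somewhere in the network at all times, and they can give virus 2 a foothold. We concede such places to virus 2 permanently. We then show that the conceded set has small mass, and that no set of small mass can change the outcome.

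For $h\in(0,1]$ and $\Omega\subset[n]$, let $\omega=(h\1+\1_\Omega)(\1+d)$, and consider the perturbed model
\begin{equation}\label{pert}
\begin{aligned}
\dot x&=\delta^1\big((\1-x-y)u-x\big),& u&=(Kx-\omega)_+,& x(0)&=\eta\1,\\
\dot y&=\delta^2\big((\1-x-y)v-y\big),& v&=\kappa Ky+\omega,& y(0)&=(1-\eta)\1 .
\end{aligned}
\end{equation}
We denote its solution and pressures by $x^\Omega,y^\Omega,u^\Omega,v^\Omega$. The vector field does not point outward on the boundary of $\{x\ge\0,\ y\ge\0,\ x+y\le\1\}$, so this set is invariant. In particular, $u^\Omega,v^\Omega\le3(\1+d)$. Replacing $\1-x-y$ and $v$ by their positive parts changes nothing on this set, and makes Lemma \ref{kamke} applicable in the variables $(x,-y)$. This is the monotone structure used for \eqref{mf} in \cite{doshi,ye}. It follows that enlarging $\Omega$ can only lower $x^\Omega,u^\Omega$ and raise $y^\Omega,v^\Omega$.

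The theorem rests on two propositions. The first compares the chain with \eqref{pert}.

\begin{proposition}\label{compare}
Let Assumptions \ref{rev}--\ref{init} hold. There is a constant $C_1$, depending only on $\Delta$, with the following property. If $h\le1$ and $h^5\ge C_1\eps\ln(2+t)$, then there is a random set $\Omega\subset[n]$ such that
$$\E\mu(\Omega)\le h^2,\qquad \big\|\big(\E x^\Omega(t)-p^1(t)\big)_+\big\|_1\le2h,\qquad \big\|\big(p^2(t)-\E y^\Omega(t)\big)_+\big\|_1\le2h .$$
\end{proposition}
Coupling with independent agents under deterministic pressures is a standard device; see, e.g., \cite{horvath}. Used directly, it gives error bounds that grow exponentially in $t$. Here each error is absorbed into $\Omega$ after a fixed delay. The delay is long enough for most agents to forget the fluctuation that caused the error.

{\em Proof:} {\em Step 1: independent copies.} By thinning the initial infections of type 1, choose independent states $\zeta_i(0)\preceq\xi_i(0)$ that equal $1$ with probability $\eta$ and $2$ otherwise. For each fixed set $\Omega$, let $\zeta^\Omega_i$ start from $\zeta_i(0)$ and be driven by the marks of $i$ under the pressures $u_i^\Omega,v_i^\Omega$. These processes are independent over $i$. By uniqueness for their forward equations, $\zeta_i^\Omega(t)$ equals $1$ and $2$ with probabilities $x_i^\Omega(t)$ and $y_i^\Omega(t)$. The probability $s_i$ of state $0$ satisfies $s_i(0)=0$ and $\dot s_i\le\Delta-h(1+d_i)s_i$. Hence
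\begin{equation}\label{healthy}
\Prob(\zeta_i^\Omega(t)=0)\le\frac{\Delta}{h(1+d_i)}\qquad\text{for all }t\ge0 .
\end{equation}

Call $i$ {\em $\Omega$-safe} on a time interval if $U_i\ge u_i^\Omega$ and $V_i\le v_i^\Omega$ throughout it. Agents in $\Omega$ are always $\Omega$-safe, since for them $u_i^\Omega=0$ and $v_i^\Omega\ge d_i$. An $\Omega$-safe agent is also safe for every larger set.

{\em Step 2: slots and blocks.} Set
$$b=\frac{h^2}{64\Delta^2},\qquad \ell=\left\lceil\frac{\ln(8/h)}{b}\right\rceil,\qquad T=\ell b .$$
For integers $m,k\ge0$, {\em slot} $m$ is $[mb,(m+1)b)$ and {\em block} $k$ is $[kT,(k+1)T)$. Let slot $m$ lie in block $k$. Define $\hat\zeta^\Omega_{j,m}=2$ if one of the following occurs, and $\hat\zeta^\Omega_{j,m}=\zeta_j^\Omega(mb)$ otherwise:
\begin{itemize}
\item[(a)] $k\ge1$, and $j$ has no healing mark with label at most $1$ in block $k-1$;
\item[(b)] $j$ has a healing mark in slot $m$;
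\item[(c)] $\zeta_j^\Omega(mb)=0$, and $j$ has an infection mark in slot $m$.
\end{itemize}
These variables are independent over $j$ and have three further properties.

First, a healing mark with label at most $1$ resets every state to $0$. So for $k\ge1$, the variable $\hat\zeta^\Omega_{j,m}$ depends only on the marks of $j$ in blocks $k-1$ and $k$.

Second, by \eqref{healthy}, the probability that (a), (b), or (c) occurs is at most $e^{-T}+\Delta b+6\Delta^2b/h\le h/4$. If none occurs, then $\zeta_j^\Omega$ equals $\hat\zeta^\Omega_{j,m}$ throughout the slot. Thus for every $\tau$ in slot $m$,
\begin{equation}\label{marg}
\Prob(\hat\zeta^\Omega_{j,m}=1)\ge x_j^\Omega(\tau)-\frac h4,\qquad \Prob(\hat\zeta^\Omega_{j,m}=2)\le y_j^\Omega(\tau)+\frac h4 .
\end{equation}

Third,
\begin{equation}\label{dom}
j\text{ is $\Omega$-safe on }[0,mb)\quad\Longrightarrow\quad \xi_j(\tau)\succeq\hat\zeta^\Omega_{j,m}\ \text{ for all $\tau$ in slot }m .
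\end{equation}
Indeed, $\xi_j(mb)\succeq\zeta_j^\Omega(mb)$ by Lemma \ref{order}. If $\hat\zeta^\Omega_{j,m}=1$, then $\xi_j(mb)=1$ and $j$ does not heal in the slot. If $\hat\zeta^\Omega_{j,m}=0$, then $\xi_j(mb)\ne2$ and $j$ has no infection mark in the slot. If $\hat\zeta^\Omega_{j,m}=2$, there is nothing to prove.

{\em Step 3: the conceded sets.} Say that $i$ {\em deviates} for $\Omega$ in slot $m$ if one of the two sums
$$\sum_jK_{ij}1\{\hat\zeta^\Omega_{j,m}=1\},\qquad \sum_jK_{ij}1\{\hat\zeta^\Omega_{j,m}=2\}$$
differs from its mean by more than $h(1+d_i)/4$. Put $L=h^2/(8\eps)$, which is at least $1$ if $C_1$ is large. Since $\sum_jK_{ij}^2\le\eps(1+d_i)$, Hoeffding's inequality \cite{hoeffding} bounds the probability of a deviation by
\begin{equation}\label{hoef}
4e^{-L(1+d_i)}\le\frac{4e^{-L}}{1+d_i}.
\end{equation}
For $E\subset[n]$, define
$$\Gamma(E)=E\cup\{i:\ (K\1_E)_i>h(1+d_i)/4\},$$
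and let $\Gamma^r$ be the $r$th iterate of $\Gamma$. By reversibility,
\begin{equation}\label{growth}
\mu(\Gamma(E))\le\mu(E)+\frac4h\ip{\1}{K\1_E}=\mu(E)+\frac4h\ip d{\1_E}\le\frac5h\,\mu(E).
\end{equation}

Start with $\Omega_0=G_{-1}=\emptyset$. For $k\ge0$, let $G_k$ be the set of agents that deviate for $\Omega_k$ in some slot of block $k$, and let
$$\Omega_{k+1}=\Omega_k\cup\Gamma^{2\ell}(G_{k-1}).$$
Then $\Omega_0=\Omega_1=\emptyset$. For $k\ge2$, the set $\Omega_k$ is determined by the initial states and the marks in blocks $0,\dots,k-2$. By the first property in Step 2, $\Omega_k$ is independent of the family of all $\hat\zeta^\Omega_{j,m}$ with slot $m$ in block $k$. We may therefore apply \eqref{marg} and \eqref{hoef} conditionally on $\Omega_k$. In particular,
\begin{equation}\label{Gmass}
\E\mu(G_k)\le4\Delta\ell e^{-L}.
\end{equation}

{\em Step 4: containment.} For $0\le r\le\ell$, let
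$$E_{k,r}=\Gamma^{\ell+r}(G_{k-1})\cup\Gamma^r(G_k).$$
We claim that every agent outside $E_{k,r}$ is $\Omega_k$-safe on $[0,(k\ell+r)b)$. This is vacuous for $k=r=0$.

Suppose that the claim holds for $(k,r)$ with $r<\ell$. Let $m=k\ell+r$ and $i\notin E_{k,r+1}$. Then $i\notin E_{k,r}$, so $i$ is $\Omega_k$-safe on $[0,mb)$. Moreover, $i\notin G_k$ and $(K\1_{E_{k,r}})_i\le h(1+d_i)/2$. Apply \eqref{dom} to all $j\notin E_{k,r}$, and then use \eqref{marg}. For $\tau$ in slot $m$, this gives
\begin{align*}
U_i(\tau)&\ge\sum_jK_{ij}1\{\hat\zeta^{\Omega_k}_{j,m}=1\}-\frac h2(1+d_i)\ge\big(Kx^{\Omega_k}(\tau)\big)_i-h(1+d_i),\\
V_i(\tau)&\le\kappa\sum_jK_{ij}1\{\hat\zeta^{\Omega_k}_{j,m}=2\}+\frac h2(1+d_i)\le\kappa\big(Ky^{\Omega_k}(\tau)\big)_i+h(1+d_i).
\end{align*}
Since also $U_i\ge0$, agent $i$ is $\Omega_k$-safe in slot $m$. This proves the claim for $(k,r+1)$.

Suppose next that the claim holds for $(k,\ell)$, and let $i\notin E_{k+1,0}$. Then $i\notin\Gamma^\ell(G_k)$. So either $i\in\Gamma^{2\ell}(G_{k-1})\subset\Omega_{k+1}$, or $i\notin E_{k,\ell}$. In both cases $i$ is $\Omega_{k+1}$-safe on $[0,(k+1)T)$. This completes the induction.

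{\em Step 5: conclusion.} Let $t$ lie in slot $k\ell+r$, where $0\le r<\ell$, and take $\Omega=\Omega_k$. By the claim, \eqref{dom}, and \eqref{marg},
$$p_j^1(t)\ge\E x_j^\Omega(t)-\frac h4-\Prob(j\in E_{k,r}),\qquad p_j^2(t)\le\E y_j^\Omega(t)+\frac h4+\Prob(j\in E_{k,r}).$$
Both $\Omega_k$ and $E_{k,r}$ are contained in $\bigcup_{l=0}^k\Gamma^{2\ell}(G_l)$. Since $T\ge1$, we have $k\le t$. By \eqref{growth} and \eqref{Gmass}, the expected mass of this union is at most
$$(1+t)(5/h)^{2\ell}\,4\Delta\ell e^{-L}\le(1+t)\exp(C_2h^{-3}-L),$$
where $C_2$ depends only on $\Delta$. By hypothesis, $L\ge C_1h^{-3}\ln(2+t)/8$. For large $C_1$, the last bound is therefore at most $h^2$. Since $\sum_jw_j\Prob(j\in E_{k,r})\le\E\mu(E_{k,r})$, the proposition follows. \qed

The second proposition is deterministic.

\begin{proposition}\label{robust}
Let Assumptions \ref{rev} and \ref{rates} hold. If $h\in(0,1]$ and $\mu(\Omega)\le h$, then for all $t\ge0$,
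$$\|y^\Omega(t)\|_1\le C(e^{-ct}+h^c),\qquad \big\|\big(x^*-x^\Omega(t)\big)_+\big\|_1\le C\left(\frac{\ln(2+t)}{1+t}+h^c\right).$$
\end{proposition}
The proof is guided by the coexisting equilibria of two equally strong viruses in \cite[Theorems 7 and 8]{liu}, which divide one single-virus profile between the two viruses. We divide a profile of intermediate strength and let the share of virus 1 grow. The shares are chosen by maximizing an energy, as is done for subsolutions of semilinear elliptic equations \cite{berestycki}.

{\em Proof:} Let $g=(1-\kappa)/4\le1/8$. Take parameters $\gamma\in(0,g]$ and $\theta\in(0,1/8]$, and set
$$\lambda=1-2\gamma,\qquad T_0=\frac1g\ln\frac{2}{\eta\theta},\qquad \alpha_0=\frac\eta2e^{-\Delta T_0},\qquad \sigma=\frac{4h}\theta .$$
Note that $1/2\le\kappa/\lambda\le1-2g$. In Steps 1--4 we assume that
\begin{equation}\label{small}
\sigma\le\alpha_0\gamma\theta/4 .
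\end{equation}
In particular, $2\sigma\le g$. Call $(\ux,\oy)$ a {\em barrier} if it satisfies the two differential equations in \eqref{pert} with $\le$ in the first and $\ge$ in the second. By Lemma \ref{kamke}, the inequalities $x^\Omega\ge\ux$ and $y^\Omega\le\oy$ persist along a barrier.

{\em Step 1: a family of profiles.} Let $f=\1+h^{-1}\1_\Omega(\1+d)$, so that $\omega=hf+hd$ and $\ip\1f\le2\Delta$. For $a>0$, Brouwer's theorem applied to $z\mapsto(\lambda Kz+af)/(\1+\lambda Kz+af)$ gives $z=z(a)\in(0,1)^n$ with
\begin{equation}\label{za}
\frac z{\1-z}=\lambda Kz+af .
\end{equation}
Any $\tilde z\in[0,1)^n$ with $\tilde z/(\1-\tilde z)\le\lambda K\tilde z+af$ satisfies $\tilde z\le z$. Otherwise $r=\max_i\tilde z_i/z_i>1$, and at a maximizing index
$$\frac{\tilde z_i}{1-\tilde z_i}>\frac{rz_i}{1-z_i}\ge\lambda(K\tilde z)_i+af_i,$$
a contradiction. Thus $z(a)$ is unique and $z(a)\ge x^*(\lambda K)$. We now apply Theorem \ref{sens} of Section \ref{sense}, whose proof is independent of this section, to $K$ and $\lambda K$. As $1/\lambda-1\le3\gamma$, it gives
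\begin{equation}\label{zx}
\|(x^*-z(a))_+\|_1\le3\Delta^{1/3}\gamma .
\end{equation}

The matrix $Q={\rm diag}((\1-z)^{-2})-\lambda K$ has nonpositive off-diagonal entries and satisfies $Qz\ge af\gg\0$. Hence it has a nonnegative inverse \cite[Chapter 6]{berman}. By the implicit function theorem, $z(a)$ is smooth and
\begin{equation}\label{dz}
\0\le a\frac{dz}{da}=Q^{-1}(af)\le z .
\end{equation}
Also $z\ge\frac a{1+a}\1$. For $a\ge\theta$, this gives $d\le2Kz/\theta$, and so $\omega\le\sigma(\lambda Kz+af)$. By \eqref{za},
\begin{equation}\label{field}
(\1-z)\lambda Kz\le z,\qquad (\1-z)\omega\le\sigma z\qquad(a\ge\theta).
\end{equation}

{\em Step 2: the initial phase.} For $0\le t\le T_0$, let
$$z=z\Big(\frac2\eta e^{-gt}\Big),\qquad \alpha=\frac\eta2e^{-\Delta t},\qquad \ux=\alpha z,\qquad \oy=(1-\alpha)z .$$
At $t=0$ we have $z\ge(1-\eta/2)\1$, so $\ux\le\eta\1$ and $\oy\ge(1-\eta)\1$. By \eqref{dz}, $\dot\ux\le-\Delta\ux$ and $\dot\oy\ge-g\oy$. By \eqref{field} and $\alpha\le1/2$,
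$$(\1-z)(\kappa K\oy+\omega)\le(\kappa/\lambda+2\sigma)\oy\le(1-g)\oy .$$
Since the healing rates lie in $[1,\Delta]$, the pair is a barrier. From now on, let $z=z(\theta)$ and $s=\1-z$. We have shown that
\begin{equation}\label{phase1}
x^\Omega(T_0)\ge\alpha_0z,\qquad y^\Omega(T_0)\le(1-\alpha_0)z .
\end{equation}

{\em Step 3: the shares.} Let $H(r)=\gamma\int_0^r(a-\theta)(1-\theta-a)\,da$. Choose $\varphi\in[0,1]^n$ to maximize
$$J(\varphi)=\lambda\ip{\varphi z}{K(\varphi z)}-\ip{\varphi^2}{z^2/s}+2\ip{H(\varphi)}{z^2/s}.$$
If $\varphi_i>0$, then $\partial J/\partial\varphi_i\ge0$. In these coordinates, therefore,
\begin{equation}\label{kkt}
s\lambda K(\varphi z)\ge\varphi z-\gamma\varphi(\1-\varphi)z+\gamma\theta(1-\theta)z .
\end{equation}
By Lemma \ref{picone} and \eqref{field}, the first two terms of $J$ have a nonpositive sum. At the constant vector $(1-\theta)\1$, their sum is $-(1-\theta)^2\theta\ip zf\ge-2\Delta\theta$, by \eqref{za}. Comparing $J$ at these two vectors gives
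$$\ip{H(1-\theta)\1-H(\varphi)}{z^2/s}\le\Delta\theta .$$
For $r\in[0,1]$,
$$H(1-\theta)-H(r)=\frac\gamma6(1-\theta-r)^2(1+2r-4\theta)\ge\frac\gamma{12}(1-\theta-r)^2 .$$
It follows that
\begin{equation}\label{share}
\|(\1-\varphi)z\|_1\le\theta+\sqrt{12\Delta\theta/\gamma}.
\end{equation}

{\em Step 4: the takeover.} For $t\ge T_0$, let $\alpha$ solve $\dot\alpha=\gamma\alpha(1-\alpha)$ with $\alpha(T_0)=\alpha_0$, and let
$$\ux=\alpha\varphi z,\qquad \oy=z-\ux .$$
We check that this is a barrier. In coordinates with $\varphi_i=0$, the pair is constant and equal to $(0,z_i)$, and $s(\kappa K\oy+\omega)\le(\kappa/\lambda+\sigma)z\le z$, as required.

In the other coordinates, multiply \eqref{kkt} by $\alpha$ and use \eqref{small} to get
$$s\lambda K\ux\ge\ux-\gamma\min(\ux,\oy)+2\sigma z .$$
Together with \eqref{field}, this gives
\begin{align*}
s(K\ux-\omega)&\ge\frac{1-\gamma}{\lambda}\,\ux\ge(1+\gamma)\ux,\\
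s(\kappa K\oy+\omega)&\le\frac\kappa\lambda\big((1+\gamma)\oy-2\sigma z\big)+\sigma z\le(1-\gamma)\oy .
\end{align*}
Since $\dot\ux=-\dot\oy=\gamma\alpha(1-\alpha)\varphi z\le\gamma\min(\ux,\oy)$, the pair is a barrier. By \eqref{phase1}, we have $x^\Omega\ge z-\oy$ and $y^\Omega\le\oy$ for $t\ge T_0$.

Now $\oy\le(\1-\varphi)z+(1-\alpha)\1$, and $1-\alpha\le\alpha_0^{-1}e^{-\gamma(t-T_0)}$. From \eqref{share} and \eqref{zx},
\begin{equation}\label{R}
\|y^\Omega(t)\|_1\le R,\qquad \|(x^*-x^\Omega(t))_+\|_1\le R+C\gamma,\qquad\text{where } R=C\sqrt{\theta/\gamma}+\alpha_0^{-1}e^{-\gamma(t-T_0)} .
\end{equation}
These bounds also hold for $t<T_0$, because then $R\ge1$.

{\em Step 5: the parameters.} Let $q=2+\Delta/g$. Condition \eqref{small} reads $\theta^q\ge C_0h/\gamma$, where $C_0=16(2/\eta)^{q-1}$. Moreover, $\alpha_0^{-1}e^{\gamma T_0}\le C\theta^{1-q}$. Given $t$ and $\gamma\le g$, define $\theta$ by
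$$\theta^q=e^{-\gamma t}+C_0h/\gamma .$$
If $\theta\le1/8$, then the two bounds in \eqref{R} hold with $R$ replaced by $C\sqrt{\theta/\gamma}$. If $\theta>1/8$, the same is true trivially. Taking $\gamma=g$ proves the first assertion.

For the second, take
$$\gamma=\frac{3q\ln(2+t)}{1+t}+h^{1/(3q+1)} .$$
If $\gamma>g$, the assertion is trivial. Otherwise $e^{-\gamma t}\le e(2+t)^{-3q}\le e\gamma^{3q}$ and $h/\gamma\le\gamma^{3q}$. Hence $\theta\le C\gamma^3$, and $\|(x^*-x^\Omega(t))_+\|_1\le C\gamma$. \qed

It remains to bound virus 1 from above.

\begin{lemma}\label{upper}
Let Assumptions \ref{rev} and \ref{rates} hold, and let $z$ solve $\dot z=\delta^1((\1-z)Kz-z)$ with $z(0)=\1$. Then $p^1(t)\le z(t)$ and $\|z(t)-x^*\|_1\le1/(1+t)$.
\end{lemma}
The first inequality is known \cite{simon}. The second was conjectured for homogeneous rates in \cite{persoons}; see \cite{nimfa} for a proof at and below the threshold. We claim no novelty for the lemma, and prove it in the form that we use.

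{\em Proof:} Under the same marks, the set of agents carrying virus 1 is contained in the infected set of the single-virus chain started with all agents infected. That chain is monotone and starts from a deterministic state, so the states of any two agents are nonnegatively correlated \cite{harris}. Its vector $P$ of infection probabilities therefore satisfies $\dot P\le\delta^1((\1-P)KP-P)$. Lemma \ref{kamke} gives $p^1\le P\le z$, and also $z\ge x^*$.

Let $s=\1-x^*$, $a=z-x^*$, and $r=a/s$, so that $r\in[0,1)^n$ for $t>0$. We have $\ip a{Ka}\le\ip{a^2}{\1/s}\le\ip\1{r^2}$. The first of these inequalities follows from Lemma \ref{picone} if $x^*\gg\0$, and from $\rho(K)\le1$ otherwise. Let $G(r)=-r-\ln(1-r)$. Using $Kx^*=x^*/s$, we obtain
$$\frac d{dt}\sum_iw_is_iG(r_i)=\ip a{Ka}-\sum_i\pi_i\frac{r_i^2}{1-r_i}\le-\sum_iw_is_i\frac{r_i^3}{1-r_i}.$$
On $[0,1)$, the quantity $r^3/(1-r)$ is a convex function of $G(r)$, because its derivative with respect to $G$ is the increasing function $(3r-2r^2)/(1-r)$. Define $\bar r(t)\in[0,1)$ so that $G(\bar r)$ is the average of the $G(r_i)$ with weights proportional to $w_is_i$. Jensen's inequality gives $\dot{\bar r}\le-\bar r^2$ while $\bar r>0$, and hence $\bar r(t)\le1/(1+t)$. Since $G$ is convex and increasing, $\|a\|_1=\sum_iw_is_ir_i\le\bar r$. \qed

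The theorem now follows by combining the three results.

{\em Proof of Theorem \ref{main}:} Let $h=(C_1\eps\ln(2+t))^{1/5}$. If $h>1$, both bounds are trivial. Otherwise take $\Omega$ from Proposition \ref{compare}. Then
$$\|p^2(t)\|_1\le\E\|y^\Omega(t)\|_1+2h,\qquad \|(x^*-p^1(t))_+\|_1\le\E\|(x^*-x^\Omega(t))_+\|_1+2h .$$
By Markov's inequality, the event $\mu(\Omega)>h$ has probability at most $h$, so it contributes at most $h$ to each expectation. On its complement, Proposition \ref{robust} applies. Finally, $\|(p^1(t)-x^*)_+\|_1\le1/(1+t)$ by Lemma \ref{upper}. \qed

\begin{remark}
A solution of \eqref{mf} with $x(0)\ge\eta\1$ and $\0\le y(0)\le\1-x(0)$ satisfies $x^\emptyset\le x\le z$ and $y\le y^\emptyset$ for every $h\in(0,1]$, where $z$ is as in Lemma \ref{upper}. Letting $h\to0$ shows that, under Assumptions \ref{rev} and \ref{rates}, the mean-field model obeys \eqref{loser} and \eqref{winner} without the terms involving $\eps$.
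\end{remark}

\begin{remark}
The range of times in \eqref{winner} has the right order. Take the complete graph on $\lceil2/\eps\rceil+1$ agents with unit healing rates and $\beta^1_{ij}=\eps\le1$ for $i\ne j$. Then $x^*\ge\frac12\1$. In each unit of time, with probability at least $e^{-C/\eps}$, every agent has a healing mark and none has an infection mark. Hence both viruses are extinct at time $e^{2C/\eps}$ with probability tending to $1$ as $\eps\to0$.
\end{remark}

\section{Sensitivity}\label{sense}

By \cite[Proposition 6]{liu}, the epidemic state decreases with each healing rate and increases with each infection rate. We now ask how large the change can be. The formula for the derivative in \cite{liu} involves a matrix that becomes singular at the epidemic threshold. We therefore compare two equilibria directly, by a symmetrization in the spirit of the uniqueness argument in \cite{brezis}.

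In this section, $K$ is any irreducible nonnegative matrix that is reversible with respect to some $\pi\gg\0$. Let $r\ge\0$, and let $\tilde K$ be any matrix, reversible or not, such that
\begin{equation}\label{rel}
\frac{K_{ij}}{1+r_i}\le\tilde K_{ij}\le(1+r_i)K_{ij}\qquad\text{for all }i,j\in[n].
\end{equation}
Thus $r_i$ bounds the relative change in the ratios $\beta_{ij}/\delta_i$ at agent $i$. Write
$$x=x^*(K),\qquad \tilde x=x^*(\tilde K),\qquad s=\1-x,\qquad \tilde s=\1-\tilde x,\qquad a=\tilde x-x .$$
We first show that there are numbers $m_i\in[(1+r_i)^{-1},1+r_i]$ for which
\begin{equation}\label{key}
\sum_i\pi_i|a_i|a_i\left(\frac{m_i}{\tilde s_i}-\frac1{s_i}\right)\le0 .
\end{equation}
If $\tilde x\gg\0$, let $m=K\tilde x/(\tilde K\tilde x)$, so that $K\tilde x=m\tilde x/\tilde s$. If $\tilde x=\0$, let $m=\1+r$.

Suppose that $x,\tilde x\gg\0$, and put $q=\tilde x/x$. The function $\phi(u)=|u-1|(u-1)/u$ is increasing on $(0,\infty)$, and $\phi(q)x\tilde x=|a|a$. So the left side of \eqref{key} equals
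$$\sum_i\pi_i\phi(q_i)\big(x_i(K\tilde x)_i-\tilde x_i(Kx)_i\big)=-\frac12\sum_{i,j}\pi_iK_{ij}x_ix_j\big(\phi(q_i)-\phi(q_j)\big)(q_i-q_j)\le0 .$$
If $x=\0$, then \eqref{key} reads $\ip{\tilde x}{K\tilde x}\le\ip{\tilde x}{\tilde x}$, which holds because $\rho(K)\le1$. If $\tilde x=\0$, it reads $\ip x{Kx}\le\ip x{(\1+r)x}$. This holds because ${\rm diag}(\1+r)^{-1}K$ is reversible with respect to $\pi(\1+r)$ and has spectral radius at most $\rho(\tilde K)\le1$.

Next we bound the terms of \eqref{key} from below. If $a_i\ge0$, then
$$\frac{m_i}{\tilde s_i}-\frac1{s_i}\ge\frac1{s_i}\ln\frac{m_is_i}{\tilde s_i}\ge\frac1{s_i}\left(\frac{a_i}{s_i}-r_i\right).$$
If $a_i<0$, then
$$\frac1{s_i}-\frac{m_i}{\tilde s_i}\ge\frac1{\tilde s_i}\left(\frac{|a_i|}{s_i}-r_i\right)\ge\frac1{\tilde s_i}\left(\frac{|a_i|}{\tilde s_i}-r_i\right).$$
Let $S_i=\max(s_i,\tilde s_i)\le1$ and $b_i=|a_i|/S_i$. In both cases, the $i$th term of \eqref{key} is at least
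$$\pi_iS_ib_i^2(b_i-r_i)\ge\frac{\pi_iS_i}3(b_i^3-r_i^3)\ge\frac{\pi_i}3(|a_i|^3-r_i^3).$$
Summing over $i$ yields the following theorem.

\begin{theorem}\label{sens}
Let $K$ be nonnegative, irreducible, and reversible with respect to $\pi$. If $\tilde K$ and $r\ge\0$ satisfy \eqref{rel}, then
$$\sum_i\pi_i\,\big|x_i^*(\tilde K)-x_i^*(K)\big|^3\le\sum_i\pi_i\,r_i^3 .$$
\end{theorem}
The perturbation may be of any size and may cross the epidemic threshold. Both the constant and the exponent are forced.

\begin{proposition}\label{sharp}
Let $1\le q<\infty$ and $w_i=1/n$. Consider the supremum of $\|x^*(\tilde K)-x^*(K)\|_q/\|r\|_q$ over all $n$, all symmetric irreducible $K\ge0$, and all $\tilde K$ and nonzero $r\ge\0$ satisfying \eqref{rel}. This supremum equals $1$ if $q=3$, and it is infinite if $q\ne3$.
\end{proposition}

{\em Proof:} For $v\gg\0$, let $K_{ij}=v_iv_j/\sum_lv_l^2$. Then $\rho(K)=1$ and $x^*(K)=\0$. Take a nonzero $b\ge\0$ and $\tau>0$, and let $r=\tau b$ and $\tilde K={\rm diag}(\1+r)K$. Then $x^*(\tilde K)=\alpha(\1+r)v/(\1+\alpha(\1+r)v)$, where $\alpha>0$ solves
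$$\sum_i\frac{(1+\tau b_i)v_i^2}{1+\alpha(1+\tau b_i)v_i}=\sum_iv_i^2 .$$
As $\tau\to0$, we have $\alpha/\tau\to\sum_ib_iv_i^2/\sum_iv_i^3$. The ratio in the proposition therefore tends to
$$\frac{\|v\|_q\,\|bv^2\|_1}{\|b\|_q\,\|v\|_3^3}.$$
For $v=b=\1$ this equals $1$, which together with Theorem \ref{sens} settles $q=3$. Now let $L$ be a positive integer, $n=L^3$, and $v=(L,1,\dots,1)$, so that $\|v\|_3^3\le2$. Take $b=\1$ if $q>3$, and $b=(1,0,\dots,0)$ if $q<3$. The limit is then at least $L^{|1-3/q|}/2$, which is unbounded in $L$. \qed

\section{Directed Graphs}\label{directed}

For the mean-field model, the direction of the edges does not affect which of two homogeneous viruses wins \cite{liu,ye}. We show that it does for the chain. The idea is that a large group of agents can flood a small self-sustaining core while receiving almost nothing in return. If virus 1 disappears from the large group first, the rest of the flood removes it from the core.

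Fix homogeneous healing rates $\delta^1>\delta^2\ge1$ and constants $\kappa,\eta\in(0,1)$. On every arc, let the infection rates be
\begin{equation}\label{homog}
\beta^1=\eps\delta^1,\qquad \beta^2=\kappa\eps\delta^2 .
\end{equation}
Let the initial states be independent, equal to $1$ with probability $\eta$ and to $2$ otherwise. Assumptions \ref{rates} and \ref{init} then hold. All limits below are taken as $\eps\to0$.

Choose $a$ with $1/\delta^1<a<1/\delta^2$, and an integer $q$ with $q(1-a\delta^2)\ge4\delta^2+2$. Let $N=\lceil\eps^{-2}\rceil$ and $M=N^q$. The graph has $M$ {\em sources}, $N$ {\em core} agents, $M^2$ {\em receivers}, and one {\em gate}. A directed path starts at the gate and runs through all the sources. In addition, there are arcs from every source to every core agent, between all core agents in both directions, from every core agent to every receiver, and from every receiver to the gate. This graph is strongly connected. Set
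$$T_1=a\ln M,\qquad T_2=T_1+4\ln N,\qquad T_3=T_2+4\ln M .$$

We first follow virus 1. The arc leaving the gate transmits at rate $O(\eps)$, and $\eps T_3\to0$. So with probability $1-o(1)$, the chain agrees until $T_3$ with the chain in which this arc is deleted. We work with the latter, in which the sources evolve on their own.

Each source has at most one arc to another source. The expected number of sources with virus 1 at time $T_1$ is therefore at most $Me^{-\delta^1(1-\eps)T_1}=o(1)$. The number of sources that start with virus 2 and do not heal before $T_2$ is binomial, with mean $(1-\eta)Me^{-\delta^2T_2}\ge(1-\eta)N^2$. Hence, with probability $1-o(1)$, no source carries virus 1 after $T_1$, and until $T_2$ the sources infect each healthy core agent with virus 2 at rate at least
$$\Phi=\beta^2(1-\eta)N^2/2 .$$
Note that $\Phi/N\to\infty$. We condition on a trajectory of the sources with these two properties.

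Let $X$ and $S$ count the core agents in states $1$ and $0$, and let $\mathcal L$ be the generator of the core at a time in $[T_1,T_2]$. A healing raises $XS$ by at most $X$. An infection by virus 1 raises it by at most $N$, and an infection by virus 2 lowers it by $X$. Thus
$$\mathcal LX=-\delta^1X+\beta^1XS,\qquad \mathcal L(XS)\le\delta^1NX+(\beta^1N-\Phi)XS .$$
For small $\eps$, the function $W=X+XS/(2N)$ therefore satisfies $\mathcal LW\le-W/2$. Since $W\le2N$, we get $\E X(T_2)\le2/N$. So with probability $1-o(1)$, virus 1 is absent from the sources and the core from time $T_2$ on. It then leaves all the receivers within a further time $3\ln M$, and the gate within a further time $\ln M$, except with probability at most $2/M$. Hence in the original chain, virus 1 is extinct at $T_3$ with probability $1-o(1)$.

We next show that the epidemic persists in the original chain. Let $Z$ count the infected core agents, so that $Z(0)=N$. It decreases by one at rate at most $\delta^1N$. While $N/2\le Z\le3N/4$, it increases by one at rate at least $\beta^2Z(N-Z)$, which is at least $2\delta^1N$ for small $\eps$. So $2^{-Z}$ is a supermartingale during each visit to this range. A visit that begins from above ends below $N/2$ with probability at most $2^{1-N/4}$. The expected number of such visits by time $e^{1/\eps}$ is at most $\delta^1Ne^{1/\eps}$. Since $N\ge\eps^{-2}$, we have $Z\ge N/2$ until time $e^{1/\eps}$ with probability $1-o(1)$.

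Finally, fix a receiver, and let $s(t)$ be the probability that it is healthy at time $t$ and that $Z\ge N/2$ on $[0,t]$. Then $s(0)=0$ and $\dot s\le\delta^1-\beta^2Ns/2$, so $s\le2\delta^1/(\beta^2N)=o(1)$. Thus at any time in $[T_3,e^{1/\eps}]$, each receiver carries virus 2 with probability $1-o(1)$. The receivers form a fraction $1-o(1)$ of all agents. This establishes the following theorem.

\begin{theorem}\label{counter}
Fix $\delta^1>\delta^2\ge1$ and $\kappa,\eta\in(0,1)$. Let the infection rates be given by \eqref{homog}, and let each agent independently start with virus 1 with probability $\eta$ and with virus 2 otherwise. There are strongly connected directed graphs, with $n$ at most polynomial in $1/\eps$, and times $T_\eps=O(\ln(1/\eps))$ such that, as $\eps\to0$,
$$\Prob(\text{virus 1 is extinct at time }T_\eps)\to1,\qquad \inf_{T_\eps\le t\le e^{1/\eps}}\ \frac1n\sum_{i=1}^np_i^2(t)\to1 .$$
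\end{theorem}
Here virus 1 may be stronger by any fixed factor and may start with any fixed fraction less than one of the agents. On the same graphs, for small $\eps$, Theorem 6 of \cite{liu} shows that the mean-field equilibrium of virus 1 is locally exponentially stable and that of virus 2 is unstable. The right side of \eqref{loser} tends to $0$ at $t=T_\eps$, so reversibility cannot be dropped from Theorem \ref{main}.

\section{Conclusion}

We have proved a winner-takes-all theorem for the stochastic bi-virus model on reversible networks with weak edges. It assumes a fixed lead on every edge, healing rates in a fixed range, and independent seeding at positive density. Its bounds do not depend on the network, and they are small when $t$ is large and $\eps\ln t$ is small. We have also given a sharp sensitivity bound for the single-virus equilibrium on reversible networks, and shown that on directed graphs the weaker virus can win if it heals more slowly.

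Several questions are not settled here. We have not optimized the exponent $c$ in Theorem \ref{main}, and the theorem gives no information about strong edges, such as those of the nearest-neighbor lattice in \cite{neuhauser}. We do not know whether the weaker virus stays rare beyond times $e^{O(1/\eps)}$, or whether an analogue of \eqref{loser} holds on directed graphs when the stronger virus heals more slowly.

\end{document}
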